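# Root-$n$ inference from a concave criterion for panel logit models with state dependence and fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the dynamic logit model with fixed effects may be estimated at rate $\sqrt n$, in a panel of fixed length, by maximizing a globally concave function. We use known moment functions, observe that they are convex in the parameters, and require only that their expectations be non-positive. With three periods after the initial one, these inequalities identify the parameters under a condition weaker than the sign condition of Honoré & Weidner (2025). With four periods, one continuous covariate of sufficient range is enough, and time dummies are allowed. Existence, consistency and, after one explicit step, asymptotic normality then hold under the true model. Bartolucci & Nigro (2007) obtained these properties under an approximating model. Our criterion is not a sum over individuals, and we prove that this is unavoidable in general: the smallest worst-case bias of a sum of concave individual terms is positive at every panel length, and decays exponentially with it.

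## 1 Introduction

A binary choice may persist because past choices affect present ones, or because individuals differ in permanent and unobserved ways (Heckman, 1981). The dynamic logit model represents the first mechanism by a lagged response and the second by an individual intercept. In a short panel, estimating these intercepts makes the estimates of the other parameters inconsistent (Neyman & Scott, 1948).

Without the lagged response, conditioning on the sum of the responses removes the intercepts and leaves a concave log-likelihood (Andersen, 1970). Chamberlain (1985) obtained a similar result for the dynamic model without covariates. When both are present, the available methods give up something. The weighted likelihood of Honoré & Kyriazidou (2000) is concave, but it excludes time dummies and its rate is slower than $\sqrt n$ for continuous covariates. Bartolucci & Nigro (2007) retain concavity by replacing the model with a quadratic exponential approximation. Their main result, Theorem 2, establishes existence, consistency and asymptotic normality when the approximation generates the data. Under the logit model, the limit of such estimators is in general only a pseudo-true value (Bartolucci & Nigro, 2012).

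A more recent approach uses moment conditions free of the intercepts (Bonhomme, 2012). For the present model these were found by Kitazawa (2022) and Honoré & Weidner (2025), and extended by Dano (2023) and Dano, Honoré & Weidner (2026). They permit $\sqrt n$-consistent estimation by the generalized method of moments (GMM), but the optimization problem is not convex and the equations may have false roots. Dobronyi, Gu, Kim & Russell (2026) characterize the identified set through semidefinite programs solved at given values of the parameters. Kitazawa (2026) gives linear estimators when time effects are the only covariates.

In this paper, we obtain a concave criterion and the rate $\sqrt n$ together, under the true model and with continuous or discrete covariates. We relax the moment equalities to convex inequalities and give conditions under which the relaxation has a single solution. The same conditions imply that the equalities have a unique root and a Jacobian of full rank, so neither property has to be assumed. We also show that no concave individual log-likelihood, approximate or otherwise, can achieve the same result.

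Section 2 reviews the model. Section 3 introduces the relaxation, and Section 4 contains the main result. Section 5 deals with criteria of likelihood type, Section 6 with extensions, and Section 7 concludes. Proofs are in the Appendix.

## 2 Dynamic logit models for binary panel data

We first fix the notation and then recall the moment conditions that we use.

### 2.1 Basic assumptions

For each of $n$ independent and identically distributed individuals we observe an initial response $y_0$, binary responses $y=(y_1,\ldots,y_T)$ and covariates $X=(x_1,\ldots,x_T)$, with $x_t\in\mathbb R^k$. The individual index $i$ is omitted when possible. With $\Lambda(z)=e^z/(1+e^z)$ and $\theta=(\beta',\gamma)'$, the model is
$$
p(y_t=1\mid\alpha,X,y_0,\ldots,y_{t-1})=\Lambda[\alpha+z_t(\theta)],\qquad z_t(\theta)=x_t'\beta+y_{t-1}\gamma. \tag{1}
$$
The distribution of $(\alpha,X,y_0)$ is unknown, and the dependence of $\alpha$ on $(X,y_0)$ is unrestricted. The true value $\theta_0$ may be any point of $\mathbb R^{k+1}$, and $E_0$ denotes expectation under the true distribution.

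Let $D=(x_2-x_1,\ldots,x_T-x_1)$. The *rank condition* is that $D'b\ne0$ with positive probability for every $b\neq0$. When $E_0(DD')$ exists, this says that it has full rank, which is the assumption of Bartolucci & Nigro (2007).

### 2.2 Moment conditions

For $t=1,\ldots,T-2$, define the statistic $u_t$ by
$$
u_t'\theta=y_t(z_{t+2}-z_t)+y_{t+1}(z_t-z_{t+1})+y_{t+2}(z_{t+1}-z_{t+2}),
$$
and let
$$
m_{tj}(\theta)=1\{y_{t+1}=j\}\exp(u_t'\theta)-1\{y_t=j\},\qquad j=0,1. \tag{2}
$$
These are the moment functions of Kitazawa (2022) and Honoré & Weidner (2025), in the form given by Dano, Honoré & Weidner (2026). They satisfy
$$
E_0[m_{tj}(\theta_0)\mid\alpha,X,y_0,\ldots,y_{t-1}]=0. \tag{3}
$$
To verify this, let $p_t(h,j)$ be the probability of moving from $h$ to $j$ at time $t$, given $\alpha$ and $X$. By (1),
$$
\begin{aligned}
&p_t(y_{t-1},y_t)\,p_{t+1}(y_t,y_{t+1})\,p_{t+2}(y_{t+1},y_{t+2})\exp(u_t'\theta_0)\\
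&\qquad=p_t(y_{t-1},y_{t+1})\,p_{t+2}(y_{t+1},y_t)\,p_{t+1}(y_t,y_{t+2}).
\end{aligned} \tag{4}
$$
Setting $y_{t+1}=j$ and summing over $y_{t+2}$ and then over $y_t$ gives $p_t(y_{t-1},j)$, as required.

## 3 Proposed relaxation

In this section we replace (3) by a convex system and study its solutions.

### 3.1 Convex moment inequalities

Each function (2) is convex in $\theta$. Hence the inequalities
$$
E_0[m_{tj}(\theta)\mid X,y_{t-1}]\le0,\qquad t=1,\ldots,T-2,\quad j=0,1, \tag{5}
$$
define a convex set containing $\theta_0$. To make them unconditional we use indicators of cubes, as in Andrews & Shi (2013). For each $l=0,1,\ldots$, partition $\mathbb R^{kT}$ into half-open dyadic cubes $C$ of side $2^{-l}$. For $\nu=(l,C,t,h,j)$, with $h\in\{0,1\}$, let
$$
g_\nu(\theta)=2^{-l/2}\,1\{X\in C,\ y_{t-1}=h\}\exp(-\|D\|^2)\,m_{tj}(\theta).
$$
We regard $g(\theta)=(g_\nu(\theta))_\nu$ as a vector in the space $\ell^2$ of square summable sequences. An individual belongs to one cube at each level, so that
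$$
\|g(\theta)\|^2=2\exp(-2\|D\|^2)\sum_{t,j}m_{tj}(\theta)^2,
$$
and similarly for the derivatives. Moreover, $\|u_t\|$ is at most a constant times $1+\|D\|$. Therefore $g$ and its first two derivatives are bounded, uniformly in the data and for $\theta$ in any bounded set.

Let $G=E_0[\nabla_\theta g(\theta_0)]$, a linear map from $\mathbb R^{k+1}$ to $\ell^2$. Writing $v_+$ for the vector of positive parts of $v$, define
$$
\lambda=\min_{\|\Delta\|=1}\|(G\Delta)_+\|.
$$
Thus $\lambda>0$ means that every departure from $\theta_0$ violates some inequality to first order.

### 3.2 Identification by the inequalities

We assume one of the following conditions.

**(A)** $T\ge3$. For every $b\ne0$ there are $t\le T-2$ and a point $(X,h)$ in the support of $(X,y_{t-1})$ such that $x_{t+2}'b$ lies in the closed interval with endpoints $x_t'b$ and $x_{t+1}'b$, and $(1-2h)(x_{t+1}-x_t)'b>0$.

**(B)** $T\ge4$ and the rank condition holds. Given almost any value of the other covariates, the path $w=(w_1,\ldots,w_T)$ of one covariate has a convex support with non-empty interior. On this support, $(x_{T-1}-x_T)'\beta_0$ takes values above $|\gamma_0|$ and values below $-|\gamma_0|$.

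Condition (A) follows from the rank condition whenever the support of $X$ given $y_0$ is invariant under permutations of the periods. Indeed, we may move the smallest and the largest of the $x_t'b$ to the first two periods, in either order.

Honoré & Weidner (2025) identify $\theta_0$ from the equalities by a monotonicity argument, which suggested the form of (A). They consider the events on which every covariate $r$ satisfies $x_{1r}\le x_{3r}\le x_{2r}$ or the reverse, with $x_{1r}\ne x_{2r}$. For a given $y_0$, all $2^k$ patterns of directions must have positive probability. This implies (A), by choosing the pattern of signs of $(1-2y_0)b$. The converse is false: (A) allows mutually exclusive dummies, and a positive covariate together with its square.

Condition (B) requires of the other covariates only the rank condition, so they may include time dummies and trends. Its requirement on $w$ is met if $w$ has conditional support $\mathbb R^T$ and a non-zero coefficient. Bounded supports are also allowed.

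**Theorem 1.** *Under model (1) and either (A) or (B), we have $\lambda>0$ and*
$$
\|[E_0g(\theta)]_+\|\ge\lambda\|\theta-\theta_0\|\qquad\text{for all }\theta\in\mathbb R^{k+1}.
$$
*In particular:*

*(i) $\theta_0$ is the only solution of the inequalities (5);*

*(ii) $G$ has full column rank.*

The rank condition alone is not enough for this Theorem. Suppose that time dummies are the only covariates and that the last time effect exceeds the preceding one by more than $|\gamma_0|$. Then that effect may be lowered slightly without violating (5), as checked in the Appendix. We return to such designs in Section 6.1.

## 4 Inference from a concave criterion

Let $\bar g(\theta)=n^{-1}\sum_ig_i(\theta)$. We propose the criterion
$$
Q_n(\theta)=-\|\bar g(\theta)_+\|^2. \tag{6}
$$
Penalizing violated inequalities is a familiar device (Chernozhukov, Hong & Tamer, 2007). It is used for point estimation by Khan & Tamer (2009) and, in a convex problem for static panels, by Shi, Shum & Song (2018).

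### 4.1 Computing the basic and the improved estimator

The squared positive part of a smooth convex function is convex and continuously differentiable. Hence $Q_n$ is concave and continuously differentiable in every sample, and every stationary point is a global maximum. Its evaluation is a finite computation. Only occupied cubes contribute, and once the cubes separate the distinct values of $X_i$, the remaining levels form a geometric series. No bandwidth is involved.

The *basic estimator* $\hat\theta$ is any measurable choice of a maximizer of $Q_n$ over $\mathbb R^{k+1}$. The *improved estimator* uses the equalities in one Gauss–Newton step:
$$
\tilde\theta=\hat\theta-(\hat G'\hat G)^{-1}\hat G'\bar g(\hat\theta),\qquad \hat G=\nabla_\theta\bar g(\hat\theta). \tag{7}
$$

### 4.2 Asymptotic properties under the true model

Let $J=G'G$ and $S=E_0[G'g(\theta_0)g(\theta_0)'G]$. The following is our main result.

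**Theorem 2.** *Suppose that the data follow the dynamic logit model (1) and that (A) or (B) holds. Then, for fixed $T$ and $n\to\infty$:*

- *(Existence) with probability approaching 1, the maximizers of $Q_n$ form a non-empty compact convex set and $\tilde\theta$ is well defined;*
- *(Consistency) with probability approaching 1, every maximizer satisfies $\|\hat\theta-\theta_0\|\le4\|\bar g(\theta_0)\|/\lambda$, and this bound is $O_p(n^{-1/2})$;*
- *(Normality) $\sqrt n(\tilde\theta-\theta_0)\stackrel d\to N(0,J^{-1}SJ^{-1})$, where $J$ and $S$ are positive definite.*

The parameter space need not be compact, and the covariates need not have any moments. Standard errors follow from the consistent estimators
$$
\hat J=\hat G'\hat G,\qquad \hat S=\frac1n\sum_i\hat G'g_i(\hat\theta)g_i(\hat\theta)'\hat G.
$$

We do not claim that (7) is efficient. However, since $\hat\theta$ is $\sqrt n$-consistent, the step may be taken with other valid moments and weights. Under the usual local regularity conditions, it then has the limit distribution of the corresponding GMM estimator (Newey & McFadden, 1994, Sec. 3.4), and no global search is needed.

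## 5 Comparison with criteria of likelihood type

The basic approximate log-likelihood of Bartolucci & Nigro (2007) is a sum of concave individual terms, whereas (6) is not. It is natural to ask whether a better choice of these terms could remove the bias.

Let $k=T-1$ and $y_0=0$. Choose $a_1,\ldots,a_T\in\mathbb R^{T-1}$ so that $\beta\mapsto(a_1'\beta,\ldots,a_T'\beta)$ is an isometry onto
$$
H_T=\Big\{\eta\in\mathbb R^T:\sum_t\eta_t=0\Big\}.
$$
Let $\mathcal X$ be any non-empty set of orderings of these vectors. A single ordering gives the model with time dummies. The set of all orderings gives a crossover design with $T$ treatments, which satisfies (A) when $T\ge3$.

Consider a criterion $\sum_i\rho(y_i,X_i,\theta)$, where $\rho$ is any finite function concave in $\theta$. Its *worst-case bias* $B(\rho)$ is the supremum of $\|\theta_*-\theta_0\|$ over all maximizers $\theta_*$ of $E_0\rho$, all $\beta_0$, all $|\gamma_0|\le\Gamma$, and all distributions of $(\alpha,X)$ under which $X$ has support $\mathcal X$. We set $B(\rho)=\infty$ if a maximizer fails to exist in one of these populations.

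**Theorem 3.** *Let $\Gamma>0$ and $\kappa=\tanh(\Gamma/4)$.*

*(i) For every $T\ge2$ and every such $\rho$,*
$$
B(\rho)\ge\frac1T\left[\frac{\kappa}{36(1+e^{\Gamma/2})}\right]^T.
$$

*(ii) For $T\ge4$, the concave function*
$$
\rho=\sum_{t-s\ge\lfloor T/2\rfloor}1\{y_s+y_t=1\}\log\Lambda\big[(y_s-y_t)\{z_s(\theta)-z_t(\theta)\}\big] \tag{8}
$$
*satisfies $B(\rho)\le T^3\,\Gamma\,\kappa^{\lfloor T/2\rfloor-2}$.*

The smallest worst-case bias therefore decays exponentially in $T$ and is never zero, however small $\Gamma$ is. In particular, no sum of concave individual terms identifies $\theta_0$ in all the populations covered by Theorem 2. The Theorem concerns a fixed $\rho$. It does not cover criteria containing a preliminary estimate, such as the improved criterion of Bartolucci & Nigro (2007).

Function (8) conditions on the total score of two distant responses and treats their lagged values as covariates. Terms of this type, for periods 1 and 3, appear in Kruiniger (2021). By part (i), a sum of such terms cannot be consistent in general.

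## 6 Possible extensions

We consider designs dominated by time effects, and then responses with more than two levels.

### 6.1 Dominant time effects

When (5) has many solutions, $\theta_0$ may still be found as an extreme point of the solution set. Let $\bar d$ be the sample mean of $((x_{T-1}-x_T)',0)'$ and maximize the two concave functions
$$
\sigma\bar d'\theta-(\log n)\|\bar g(\theta)_+\|,\qquad\sigma=\pm1. \tag{9}
$$
Take one maximizer of each, if it exists, and let $\hat\theta$ be the one with the smaller $\|\bar g(\theta)\|$.

**Theorem 4.** *Assume model (1), $T\ge4$ and the rank condition. Suppose that $x_t$ consists of non-random components and of components $w_t$, possibly absent, such that $(w_1,\ldots,w_T)$ has a finite mean and a convex support with non-empty interior. Suppose also that $\theta_0$ is the only zero of $E_0g$ and that $G$ has full column rank. Then $\hat\theta$ exists with probability approaching 1, $\hat\theta-\theta_0=O_p(n^{-1/2}\log n)$, and (7) has the limit distribution given in Theorem 2.*

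Here, unlike in Theorem 2, the usual identification conditions of GMM are assumed. The result is that two concave maximizations replace the global search.

### 6.2 Categorical response variables

The three-period multinomial moment functions of Dano, Honoré & Weidner (2026) also have the form (2), with $j$ ranging over the categories. The proof of Theorem 2 therefore applies whenever the corresponding $\lambda$ is positive. We have not derived conditions on the covariates that ensure this.

## 7 Conclusions

We obtained, under the dynamic logit model itself, the three conclusions that Bartolucci & Nigro (2007) proved under its approximation, while keeping a concave criterion and an unrestricted parameter space. This is possible because the criterion combines individuals non-additively.

There are two costs. The first is $T\ge3$ in place of $T\ge2$, which cannot be avoided in general, since identification fails with two periods and bounded covariates (Chamberlain, 2023). The second is that (A) and (B) are stronger than the rank condition, although (A) reduces to it for supports invariant under permutations of the periods. We have not studied the estimators by simulation. In particular, $\lambda$ may be small when $kT$ is large, and the choice of weights for moderate samples remains to be investigated.

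## Appendix

**Proof of Theorem 1.** By convexity and (3), $E_0g(\theta)\ge G(\theta-\theta_0)$ in every coordinate. All the statements therefore follow from $\lambda>0$. By compactness of the unit sphere, it suffices to show that $G\Delta\le0$ implies $\Delta=0$.

Let $\Delta=(b',c)'$ satisfy $G\Delta\le0$. A finite signed measure that is non-positive on our cubes is non-positive on open sets, which are countable disjoint unions of them, and hence on all Borel sets. It follows that, almost surely,
$$
E_0[1\{y_{t+1}=j\}\exp(u_t'\theta_0)\,u_t'\Delta\mid X,y_{t-1}]\le0. \tag{10}
$$
Fix $t$, write $h=y_{t-1}$, and put
$$
\delta=(x_{t+1}-x_{t+2})'b,\quad \varepsilon=(x_t-x_{t+2})'b,\quad \mu=(x_{t+1}-x_{t+2})'\beta_0,\quad c_h=(1-2h)c.
$$
The value of $u_t'\Delta$ is zero for the configurations 000 and 111 of $(y_t,y_{t+1},y_{t+2})$. Its other values are as follows.

| $y_{t+1}=0$ | $u_t'\Delta$ | $y_{t+1}=1$ | $u_t'\Delta$ |
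|---|---|---|---|
| 001 | $\delta$ | 110 | $-\delta$ |
| 100 | $-\varepsilon-hc$ | 011 | $\varepsilon-(1-h)c$ |
| 101 | $\delta-\varepsilon+(1-h)c$ | 010 | $\varepsilon-\delta+hc$ |

Let $W_{001},W_{100},\ldots$ be the probabilities of these configurations given $(X,h)$, each multiplied by its value of $\exp(u_t'\theta_0)$. They are positive. The two inequalities (10) become
$$
L_0\delta+r_0c_h\le\varepsilon\le L_1\delta+r_1c_h, \tag{11}
$$
where $r_0$ and $r_1$ are positive functions of $(X,h)$ and
$$
L_0=\frac{W_{001}+W_{101}}{W_{100}+W_{101}},\qquad L_1=\frac{W_{110}+W_{010}}{W_{011}+W_{010}}.
$$
If we also condition on $\alpha$, then (4) gives $W_{001}/W_{100}=e^\mu\phi$ and $W_{110}/W_{011}=e^{-\mu}e^{\gamma_0}/\phi$, where
$$
\phi=\frac{1+\exp(\alpha+x_{t+1}'\beta_0+\gamma_0)}{1+\exp(\alpha+x_{t+1}'\beta_0)}
$$
lies between 1 and $e^{\gamma_0}$. Integrating out $\alpha$, we obtain
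$$
|\log(W_{001}/W_{100})-\mu|\le|\gamma_0|,\qquad|\log(W_{110}/W_{011})+\mu|\le|\gamma_0|.
$$
Let $M=\exp(|\mu|+|\gamma_0|)$, a continuous function of $X$. For either value of $h$,
$$
M^{-1}\le L_0,L_1\le M,\qquad
\begin{cases}L_0>1>L_1&\text{if }\mu>|\gamma_0|,\\ L_0<1<L_1&\text{if }\mu<-|\gamma_0|.\end{cases} \tag{12}
$$

*Case (A).* Suppose $b\ne0$. Note that $(x_{t+1}-x_t)'b=\delta-\varepsilon$. Apply (A) to $b$ if $c\ge0$ and to $-b$ otherwise. We find a period $t$ and a support point $(X,h)$ at which
$$
\delta\varepsilon\le0,\qquad\delta\ne\varepsilon,\qquad c_h(\delta-\varepsilon)\ge0.
$$
If $\delta>\varepsilon$ at this point, then $\delta\ge0\ge\varepsilon$ and $c_h\ge0$. By (11) and (12), $\varepsilon\ge\min(\delta/M,M\delta)$ almost surely on $\{y_{t-1}=h\}$. By continuity this also holds at the support point, where it forces $\delta=\varepsilon=0$, a contradiction. If $\delta<\varepsilon$, then $\delta\le0\le\varepsilon$ and $c_h\le0$, and the inequality $\varepsilon\le\max(\delta/M,M\delta)$ gives the same contradiction.

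Thus $b=0$. Now (11) reads $r_0c_h\le0\le r_1c_h$, so $c=0$.

*Case (B).* For $t\ge2$, both values of $h$ have positive probability given $X$. Use a value with $c_h=|c|$ on the left of (11), and a value with $c_h=-|c|$ on the right. For almost every $X$,
$$
L_0\delta+r_0|c|\le\varepsilon\le L_1\delta-r_1|c|. \tag{13}
$$
Together with (12), this implies
$$
|\varepsilon|\le M|\delta|,\qquad\text{and}\qquad\mu\delta\le0\ \text{ whenever }|\mu|>|\gamma_0|. \tag{14}
$$
These conditions define a closed set of values of $X$. They therefore hold on the whole conditional support of $w$, for almost every value of the other covariates.

Take $t=T-2$. The interior of this support is convex and dense in it. By (B) and (14), it contains a point with $\delta\le0$ and a point with $\delta\ge0$, and hence a point with $\delta=0$. A small change of $w_{T-2}$ at that point leaves $\delta=0$, and so leaves $\varepsilon=0$. The component of $b$ associated with $w$ must then vanish. Consequently $\delta$ is constant on the conditional support, and $\delta=0$ almost surely. By (13), $c=0$ and $\varepsilon=0$, so that $x_{T-2}'b=x_{T-1}'b=x_T'b$ almost surely.

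Since $c=0$, (11) gives $|\varepsilon|\le M|\delta|$ for every $t\ge1$. Applying this for $t=T-3,\ldots,1$ yields $D'b=0$ almost surely. The rank condition gives $b=0$, which completes the proof.

For the example following the Theorem, take $t=T-2$. Lowering the last time effect corresponds to $\delta=\varepsilon>0$ and $c=0$, while $L_0<1<L_1$. Both inequalities (11) are strict. The expectations in (5) with $t=T-2$ thus have negative derivatives in this direction, and the others do not change. ∎

**Proof of Theorem 2.** Let $e_n=\|\bar g(\theta_0)\|$ and $e_n^*=\|\nabla_\theta\bar g(\theta_0)-G\|$, using the Hilbert–Schmidt norm. Each is the norm of an average of independent, bounded and centered elements of a Hilbert space. Their second moments are $O(1/n)$, so both are $O_p(n^{-1/2})$.

*(Existence and consistency)* Put $\Delta=\theta-\theta_0$. Convexity gives $\bar g(\theta)\ge\bar g(\theta_0)+\nabla_\theta\bar g(\theta_0)\Delta$ in every coordinate. The map $v\mapsto\|v_+\|$ is non-decreasing in each coordinate and has Lipschitz constant 1. Hence, for all $\theta$,
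$$
\|\bar g(\theta)_+\|\ge\|(G\Delta)_+\|-e_n^*\|\Delta\|-e_n. \tag{15}
$$
By Theorem 1, $e_n^*\le\lambda/2$ with probability approaching 1. On this event the right-hand side is at least $\lambda\|\Delta\|/2-e_n$, so that $Q_n(\theta)\to-\infty$ as $\|\theta\|\to\infty$. The maximizers then form a non-empty compact convex set. Each of them has $\|\bar g(\hat\theta)_+\|\le\|\bar g(\theta_0)_+\|\le e_n$, and therefore $\|\hat\theta-\theta_0\|\le4e_n/\lambda$.

Since the second derivatives of $g$ are bounded, $\hat G\stackrel p\to G$. As $J$ is positive definite by Theorem 1, $\tilde\theta$ is well defined with probability approaching 1.

*(Normality)* We use only $\hat\theta-\theta_0=o_p(n^{-1/4})$ and the full rank of $G$. Taylor's formula gives
$$
\bar g(\hat\theta)=\bar g(\theta_0)+\hat G(\hat\theta-\theta_0)+o_p(n^{-1/2}).
$$
Substituting in (7),
$$
\sqrt n(\tilde\theta-\theta_0)=-J^{-1}\frac1{\sqrt n}\sum_iG'g_i(\theta_0)+o_p(1),
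$$
and the Central Limit Theorem applies to these bounded vectors. Consistency of $\hat J$ and $\hat S$ follows from the same bounds and the law of large numbers.

It remains to show that $S$ is positive definite. Suppose $v'Sv=0$ and let $\psi(\theta)=v'G'g(\theta)$. Every response configuration has positive probability, so $\psi(\theta_0)=0$ for all $y$ and almost all $(X,y_0)$. Since (3) holds whatever the true value,
$$
\sum_yp_\theta(y\mid\alpha,X,y_0)\,\psi(\theta)=0\qquad\text{for all }\theta.
$$
Differentiating this finite sum at $\theta_0$ and taking expectations gives $v'J=0$. Hence $v=0$. ∎

**Proof of Theorem 3.** *(i)* Write $B=B(\rho)$. The bound is immediate if $B\ge\Gamma/2$, so take any $R$ with $B<R\le\Gamma/2$. Let $\gamma=\Gamma/2$, $q=e^\gamma$ and $\theta^\circ=(0',\gamma)'$. Let $v(y,X)=(v_\beta',v_\gamma)'$ be a supergradient of $\rho(y,X,\cdot)$ at $\theta^\circ$. Any maximizer $\theta_*$ satisfies $(\theta_*-\theta^\circ)'E_0v\ge0$, and so
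$$
(\theta_0-\theta^\circ)'E_0v\ge-B\|E_0v\|. \tag{16}
$$

First, $v_\beta$ is not identically zero. Otherwise, fix a distribution of $(\alpha,X)$ and a $\beta_0$ with $\|\beta_0\|>B$. By (16), $E_0v_\gamma$ is non-negative at $\gamma_0=\gamma+R$ and non-positive at $\gamma_0=\gamma-R$. It vanishes at an intermediate value, and there $\theta^\circ$ is a maximizer at distance greater than $B$ from $\theta_0$, a contradiction.

Fix $X$ such that $v_\beta(\cdot,X)$ is not identically zero. By continuity, (16) also holds when $(\alpha,X)$ is constant. Put $v_t=x_t'v_\beta$, so that $(v_1,\ldots,v_T)\in H_T$. The vector $\eta$ with elements $\alpha+x_t'\beta_0$ ranges over $\mathbb R^T$. If $V(\eta,\gamma_0)$ denotes the expectation of $(v_1,\ldots,v_T,v_\gamma)$, then (16) becomes
$$
\sum_t\eta_tV_t+(\gamma_0-\gamma)V_\gamma\ge-B\|V\|. \tag{17}
$$
Given $y$, let $\eta$ tend to infinity along a ray on which $(2y_t-1)\eta_t>0$ for all $t$. The probability of $y$ tends to 1, so (17) gives $\sum_t\eta_tv_t(y)\ge0$ on that ray. Since the ray is arbitrary,
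$$
(2y_t-1)v_t(y)\ge0\qquad\text{for all }t\text{ and }y. \tag{18}
$$

Let $\tau$ be the last period for which $v_\tau$ is not identically zero. Fix the responses after $\tau$ at values for which this remains true, and send the corresponding $\eta_t$ to $\pm\infty$ so that these values become certain. Since $v_t=0$ for $t>\tau$, (17) holds in the limit for the model with $\tau$ periods.

Fix $\alpha$. The map $(\zeta,c)\mapsto V(\alpha\mathbf 1+\zeta,\gamma+c)$ has a zero in the closed ball of radius $R$ of $H_\tau\times\mathbb R$. Otherwise $-RV/\|V\|$ would have a fixed point by Brouwer's theorem, and (17) would fail there. Moving from this zero to $(\zeta,c)=0$ changes each index by at most $2R$, and hence each log-probability by at most $2TR$. Let $N_j$ be the expectation of $|v_\tau|1\{y_\tau=j\}$ at $(\alpha\mathbf 1,\gamma)$. By (18), the corresponding two expectations are equal at the zero. It follows that
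$$
|N_1-N_0|\le\tanh(2TR)(N_1+N_0)\le2TR\,(N_1+N_0). \tag{19}
$$

Put $A=e^\alpha$ and $\xi(A)=A(1+A)/(1+qA)$. At $(\alpha\mathbf 1,\gamma)$, the probability of $(y_1,\ldots,y_\tau)$ is
$$
(1+A)^{-\tau}\,q^{\sum_{t\le\tau}y_{t-1}y_t}\,\xi(A)^{y_1+\cdots+y_{\tau-1}}A^{y_\tau}.
$$
Thus $(1+A)^\tau N_j=A^jF_j(\xi(A))$, where $F_0$ and $F_1$ are polynomials of degree at most $\tau-1$, with non-negative coefficients and not both zero. The functions
$$
P_\pm(A)=(1+qA)^{\tau-1}[AF_1(\xi(A))\pm F_0(\xi(A))]
$$
are polynomials of degree less than $2\tau$. The coefficients of $P_+$ are non-negative and $P_+(1)>0$. Since (19) holds for every $\alpha$, we have $|P_-|\le2TR\,P_+(1)$ on $[0,1]$.

Now consider $A^*=-2/(1+q)\in(-1,0)$, for which $\xi(A^*)=\xi(1)$ and $|1+qA^*|=\kappa$. The two terms of $P_-(A^*)$ cannot have opposite signs, so that
$$
|P_-(A^*)|\ge\frac2{1+q}\left(\frac\kappa{1+q}\right)^{\tau-1}P_+(1).
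$$
By the extremal property of Chebyshev polynomials (Rivlin, 1974), a polynomial of degree at most $N$ that is bounded by 1 on $[0,1]$ is bounded by $(3+\sqrt8)^N\le6^N$ on $[-1,0]$. Hence $|P_-(A^*)|\le36^\tau\,2TR\,P_+(1)$. Comparing the two bounds gives
$$
R\ge\frac1T\left[\frac\kappa{36(1+q)}\right]^\tau\ge\frac1T\left[\frac\kappa{36(1+q)}\right]^T.
$$
Letting $R$ decrease to $B$ proves (i).

*(ii)* Let $t-s\ge2$. Given $\alpha$, $X$, $y_{s-1}$, $y_{t-1}$ and $y_s+y_t=1$, the logit of $y_s=1$ is
$$
z_s(\theta_0)-z_t(\theta_0)+\log\frac{p(y_{t-1}\mid\alpha,X,y_s=1)}{p(y_{t-1}\mid\alpha,X,y_s=0)}. \tag{20}
$$
We bound the last term by the two-state case of the contraction of Birkhoff (1957). A transition with probabilities $p(h,j)$ transforms the logit $o$ of the current state into
$$
\log\frac{p(0,1)+e^op(1,1)}{p(0,0)+e^op(1,0)}.
$$
The derivative of this map has the form $\Lambda(o+o'+\gamma_0)-\Lambda(o+o')$ for a constant $o'$, and is at most $\kappa$ in absolute value. The log-odds ratio between $y_s$ and $y_{s+1}$ is $\gamma_0$. That between $y_s$ and $y_{t-1}$ is therefore at most $\Gamma\kappa^{t-s-2}$ in absolute value, and so is the last term of (20). For the pairs in (8), the error is thus at most $\epsilon=\Gamma\kappa^{\lfloor T/2\rfloor-2}$. This bound is preserved when $\alpha$ is integrated out.

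Consequently, $E_0\rho$ is a logistic regression criterion with finitely many cells. A cell has regressor $r=((x_s-x_t)',y_{s-1}-y_{t-1})'$ and true logit $r'\theta_0+e$, with $|e|\le\epsilon$. The regressors span $\mathbb R^T$, because the pairs connect all periods and $y_{t-1}$ takes both values. There is then a unique maximizer $\theta_*$.

By the first-order conditions and the mean value theorem, $\Delta=(b',c)'=\theta_*-\theta_0$ solves $\sum\omega\,r(r'\Delta-e)=0$ for some positive cell weights $\omega$. A weighted least squares solution is a convex combination of the solutions of the non-singular square subsystems of $r'\Delta=e$ (Ben-Tal & Teboulle, 1990). It suffices to bound the latter.

Such a subsystem has $T$ equations of the form $a_l'b-a_{l'}'b+\iota c=e$, with $\iota\in\{0,\pm1\}$. Regard them as edges on the $T$ vertices $a_l$. Non-singularity makes this graph connected, so it has exactly one cycle. Summing around the cycle, with signs, eliminates $b$ and leaves an integer multiple of $c$. The integer is non-zero, again by non-singularity, and so $|c|\le T\epsilon$. Summing along paths gives $|a_l'b-a_{l'}'b|\le(T^2-1)\epsilon$ for all $l,l'$. As $\sum_la_l'b=0$, we conclude that
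$$
\|\Delta\|^2\le[T(T^2-1)^2+T^2]\epsilon^2\le T^6\epsilon^2.\qquad∎
$$

**Proof of Theorem 4.** Let $d=E_0\bar d$ and $K=\{\Delta:G\Delta\le0\}$. Suppose that $\Delta\in K$ and $d'\Delta=0$. For $t=T-2$, $\delta$ then vanishes at the mean of $w$, which is interior to its support. Varying the components of $w_{T-2}$, as in Case (B) of the proof of Theorem 1, shows that $\delta=0$ almost surely. If $w$ is absent this is immediate. The rest of that argument gives $\Delta=0$.

Since $G$ has full column rank, the closed convex cone $K$ contains no line, and so $K\setminus\{0\}$ is convex. There is therefore a sign $\sigma$ such that $\sigma d'\Delta<0$ on $K\setminus\{0\}$. By compactness of the unit sphere, there are $c_1,c_2>0$ with
$$
\sigma d'\Delta\le-2c_1\|\Delta\|+c_2\|(G\Delta)_+\|\qquad\text{for all }\Delta.
$$
By (15) and $\bar d\stackrel p\to d$, with probability approaching 1 we have, for all $\theta=\theta_0+\Delta$,
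$$
\sigma\bar d'\Delta\le-c_1\|\Delta\|+c_2\{\|\bar g(\theta)_+\|+e_n\}.
$$
When $\log n\ge c_2$, the value of (9) at $\theta$ minus its value at $\theta_0$ is then at most $-c_1\|\Delta\|+2e_n\log n$. For this sign a maximizer exists and lies within $O_p(n^{-1/2}\log n)$ of $\theta_0$. The selected estimator consequently satisfies $\|\bar g(\hat\theta)\|=O_p(n^{-1/2}\log n)$.

We next show that $\hat\theta$ stays bounded. If $u_t'\Delta\le0$ almost surely for every $t$, the table in the proof of Theorem 1 gives $\delta=0$ and $\varepsilon=-hc=(1-h)c$. Then $c=0$ and $D'b=0$, so that $\Delta=0$. Hence the finite convex function $\|[E_0g(\theta)]_+\|$ tends to infinity along every ray from $\theta_0$, and its level sets are bounded. Take a ball centered at $\theta_0$ on whose boundary it exceeds 2. The derivatives of $g$ are bounded on the ball, so $\bar g$ converges to $E_0g$ uniformly on it, in probability. With probability approaching 1, $\|\bar g_+\|$ is less than 1 at the center and greater than 1 on the boundary. By convexity it is greater than 1 outside the ball, and so $\hat\theta$ lies in the ball with probability approaching 1.

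Uniform convergence and uniqueness of the zero now give $\hat\theta\stackrel p\to\theta_0$. Taylor's formula and the full rank of $G$ give
$$
\|\hat\theta-\theta_0\|=O_p(\|\bar g(\hat\theta)\|+e_n)=O_p(n^{-1/2}\log n).
$$
This is $o_p(n^{-1/4})$, so the proof of normality in Theorem 2 applies. ∎

## References

Andersen, E. B. (1970): "Asymptotic properties of conditional maximum-likelihood estimators", *Journal of the Royal Statistical Society, B*, 32, 283–301.

Andrews, D. W. K. and Shi, X. (2013): "Inference based on conditional moment inequalities", *Econometrica*, 81, 609–666.

Bartolucci, F. and Nigro, V. (2007): "Approximate conditional inference for panel logit models allowing for state dependence and unobserved heterogeneity", arXiv:math/0702774.

Bartolucci, F. and Nigro, V. (2012): "Pseudo conditional maximum likelihood estimation of the dynamic logit model for binary panel data", *Journal of Econometrics*, 170, 102–116.

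Ben-Tal, A. and Teboulle, M. (1990): "A geometric property of the least squares solution of linear equations", *Linear Algebra and its Applications*, 139, 165–170.

Birkhoff, G. (1957): "Extensions of Jentzsch's theorem", *Transactions of the American Mathematical Society*, 85, 219–227.

Bonhomme, S. (2012): "Functional differencing", *Econometrica*, 80, 1337–1385.

Chamberlain, G. (1985): "Heterogeneity, omitted variable bias, and duration dependence", in *Longitudinal Analysis of Labor Market Data*, Ed. Heckman J. J. and Singer B. Cambridge: Cambridge University Press.

Chamberlain, G. (2023): "Identification in dynamic binary choice models", *SERIEs*, 14.

Chernozhukov, V., Hong, H. and Tamer, E. (2007): "Estimation and confidence regions for parameter sets in econometric models", *Econometrica*, 75, 1243–1284.

Dano, K. (2023): "Transition probabilities and moment restrictions in dynamic fixed effects logit models", arXiv:2303.00083.

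Dano, K., Honoré, B. E. and Weidner, M. (2026): "Dynamic panel multinomial logit models", arXiv:2610.17104.

Dobronyi, C., Gu, J., Kim, K. and Russell, T. M. (2026): "Identification of dynamic panel logit models with fixed effects", arXiv:2104.04590.

Heckman, J. J. (1981): "Heterogeneity and state dependence", in *Studies in Labor Markets*, Ed. Rosen S. Chicago: University of Chicago Press.

Honoré, B. E. and Kyriazidou, E. (2000): "Panel data discrete choice models with lagged dependent variables", *Econometrica*, 68, 839–874.

Honoré, B. E. and Weidner, M. (2025): "Moment conditions for dynamic panel logit models with fixed effects", *Review of Economic Studies*, 92; arXiv:2005.05942.

Khan, S. and Tamer, E. (2009): "Inference on endogenously censored regression models using conditional moment inequalities", *Journal of Econometrics*, 152, 104–119.

Kitazawa, Y. (2022): "Transformations and moment conditions for dynamic fixed effects logit models", *Journal of Econometrics*, 229, 350–362.

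Kitazawa, Y. (2026): "Linear estimations of dynamic fixed effects logit models only with time effects", arXiv:2604.24150.

Kruiniger, H. (2021): "Root-n-consistent conditional ML estimation of dynamic panel logit models with fixed effects", arXiv:2103.04973.

Newey, W. K. and McFadden, D. L. (1994): "Large sample estimation and hypothesis testing", in *Handbook of Econometrics*, Vol. 4, Ed. Engle R. F. and McFadden D. L. Amsterdam: North-Holland.

Neyman, J. and Scott, E. L. (1948): "Consistent estimates based on partially consistent observations", *Econometrica*, 16, 1–32.

Rivlin, T. J. (1974): *The Chebyshev Polynomials*. New York: Wiley.

Shi, X., Shum, M. and Song, W. (2018): "Estimating semi-parametric panel multinomial choice models using cyclic monotonicity", *Econometrica*, 86, 737–761.
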